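\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of the Linear Rate of Mirror Descent\\
on Reproducing Kernel Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
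Kumar, Belkin and Pandit proved that mirror descent on a reproducing kernel
Banach space (RKBS) converges linearly when the loss and the mirror map are both
smooth and strongly convex. We prove their theorem, with the same learning rate
and exponent, by adding two one-line inequalities. Two consecutive iterates
minimize two functionals that differ by a multiple of the loss, and we compare
each minimum with the value at one explicit point. The proof uses only the
definitions. It needs no co-coercivity, convex conjugate, dual norm or case
distinction, and it holds in every normed space. Moving one of the two points
gives the optimal contraction factor.
\end{abstract}

\section{Introduction}

A supervised learner receives examples $(x_1,y_1),\ldots,(x_n,y_n)$ and searches
a model class $\cB$ for a predictor that fits them. This is usually posed as
\begin{equation}\label{eq:problem}
  \min_{f\in\cB}\ \sL(f),
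\end{equation}
where $\sL$ is a training loss, possibly with a regularizer. When $\cB$ is a
\emph{reproducing kernel Banach space} \citep{zxz}, the derivative of $\sL$
belongs to the dual space and cannot be subtracted from $f$. \citet{kbp}
therefore solve Eq.~\eqref{eq:problem} by \emph{mirror descent} \citep{ny}, which
passes between the two spaces through a mirror map $\Phi$. Their main result is
the following.

\medskip\noindent
\textbf{Informal Theorem 1} \citep[Section 3.2]{kbp}\textbf{:} \emph{When $\sL$
and $\Phi$ are smooth and strongly convex, mirror descent with an explicit
learning rate reduces the excess loss geometrically, with an explicit exponent.}
\medskip

Their proof relates the decrease of the loss to the length of the step, that
length to the dual norm of the gradient, and that norm to the excess loss. The
last two links require auxiliary results from convex analysis. Yet neither
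intermediate quantity occurs in the theorem, so one may ask: \emph{can the
decrease of the loss be compared with the excess loss directly?}

We show that it can. Our contributions are as follows.
\begin{enumerate}
\item \textbf{A direct proof:} Theorem~\ref{thm:main} recovers the result of
\citet{kbp}, constants included, from two evaluations of the inequalities that
define smoothness and strong convexity. Reflexivity, isomorphism to a Hilbert
space and the kernel are not used.
\item \textbf{The exact rate:} The same two lines, with one scalar changed, give
the best possible contraction factor for every learning rate that
Theorem~\ref{thm:main} allows (Corollary~\ref{cor:sharp}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Mirror descent and gradient domination:}
The Polyak--\L{}ojasiewicz (P\L{}) inequality is a standard route to linear
rates \citep{polyak,kns}. \citet[Theorem~1]{rbu} follow it for mirror descent in
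$\reals^d$, assuming a Lipschitz and strongly monotone mirror. The proof of
\citet{kbp} has the same outline. It obtains the Lipschitz estimate from a
co-coercivity theorem \citep[Corollary~3.5.7]{zal}, and the P\L{} inequality from
the conjugate of the squared norm.

\paragraph{Relative smoothness:}
\citet{bbt} and \citet{lfn} measure the curvature of the loss against the mirror
map, and \citet{akl} extend this analysis to spaces of measures. These proofs are
short, but their linear rate does not give the exponent of \citet{kbp} for all
values of the parameters; see Remark~\ref{rem:compare}.

\paragraph{Differences of convex functions:}
Our starting point is the known fact that mirror descent is the
difference-of-convex algorithm for the splitting $\eta\sL=\Phi-(\Phi-\eta\sL)$,
where $\eta$ is the learning rate. The analyses of that algorithm by
\citet[Theorem~5.1]{akz} and \citet{ffs} are the closest to ours. They work in
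$\reals^n$ under P\L{}-type conditions, and we owe to them the idea that both
convex parts contribute to the decrease. For Euclidean gradient descent, the
factor in Theorem~\ref{thm:main}(a) appears in \citet[Corollary~3.1]{zz}, and the
factor in Corollary~\ref{cor:sharp} in \citet{thg}. Both derivations use
interpolation inequalities for smooth convex functions.

\paragraph{Comparison points:}
Subtracting a linear functional to make a given point a minimizer is a classical
device \citep[proof of Theorem~2.1.5]{nes04}. So is comparing an iterate with a
point on the segment toward the solution \citep{nes13}. What we add is a second
comparison point, which moves the new iterate \emph{away} from the solution.
Together the two points replace the interpolation and P\L{} inequalities.

\subsection{Roadmap}
Section~\ref{sec:prelim} fixes the definitions and the algorithm.
Section~\ref{sec:main} proves the theorem and two extensions, and
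Section~\ref{sec:example} gives an example attaining the rate. The appendix
contains two routine facts about the formulation, neither of which is used in the
convergence proof.

\section{Preliminaries}\label{sec:prelim}

\emph{Notations:} Throughout, $(\cB,\norm{\cdot})$ is a nonzero real normed space
with continuous dual $\cB^*$. We write $\inner{f,g}=g(f)$ for $f\in\cB$ and
$g\in\cB^*$. The constants $\mu,\gamma,\nu,\rho$ are positive. An RKBS is the
special case of a Banach space of functions on a set $\cX$ in which each
evaluation $K(x,\cdot):f\mapsto f(x)$ belongs to $\cB^*$.

\subsection{Basic Definitions}

We use the notions of \citet{kbp}. Recall that $g\in\cB^*$ is a
\emph{subgradient} of $\sF:\cB\to\reals$ at $f$ if
$\sF(f+u)\ge\sF(f)+\inner{u,g}$ for all $u\in\cB$.

\begin{definition}[$\mu$-strong convexity]\label{def:sc}
$\sF$ is $\mu$-strongly convex if at every $f$ it has a subgradient $g$ with
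$\sF(f+u)\ge\sF(f)+\inner{u,g}+\frac\mu2\norm{u}^2$ for all $u\in\cB$.
\end{definition}

\begin{definition}[$\gamma$-smoothness]\label{def:sm}
$\sF$ is $\gamma$-smooth if at every $f$ it has a subgradient $g$ with
$\sF(f+u)\le\sF(f)+\inner{u,g}+\frac\gamma2\norm{u}^2$ for all $u\in\cB$.
\end{definition}

In Definition~\ref{def:sm}, the remainder $\sF(f+u)-\sF(f)-\inner{u,g}$ lies
between $0$ and $\frac\gamma2\norm{u}^2$. Hence $g$ is the Fr\'echet derivative
$\partial_f\sF$, and so it is the only subgradient at $f$. For any differentiable
$\sF$, this remainder is the Bregman divergence
\[
  \fD_\sF(f+u,f):=\sF(f+u)-\sF(f)-\inner{u,\partial_f\sF}.
\]
It is linear in $\sF$, and it vanishes when $\sF\in\cB^*$.

\subsection{Problem Setup and the Algorithm}\label{sec:setup}

The loss $\sL$ is $\mu$-strongly convex and $\gamma$-smooth, and the mirror map
$\Phi$ is $\nu$-strongly convex and $\rho$-smooth. That is, for all $f,u\in\cB$,
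\begin{equation}\label{eq:hyp}
  \frac\mu2\norm{u}^2\le\fD_\sL(f+u,f)\le\frac\gamma2\norm{u}^2,
  \qquad
  \frac\nu2\norm{u}^2\le\fD_\Phi(f+u,f)\le\frac\rho2\norm{u}^2 .
\end{equation}
In particular, $\mu\le\gamma$ and $\nu\le\rho$. Let $f^*$ minimize $\sL$, and
write $\sE(f):=\sL(f)-\sL(f^*)$ for the excess loss.

\paragraph{Mirror descent}
Starting from $f_0\in\cB$ and $g_0=\partial_{f_0}\Phi$, the algorithm computes
\begin{equation}\label{eq:md}
  g_{k+1}=g_k-\eta\,\partial_{f_k}\sL,
  \qquad
  f_{k+1}=(\partial\Phi)^{-1}(g_{k+1}).
\end{equation}
For the square loss on an RKBS, substituting
$\partial_f\sL=2\sum_i(f(x_i)-y_i)K(x_i,\cdot)$ gives the kernel iteration of
\citet{kbp}. As they do, we take the invertibility of $\partial\Phi$ and the
existence of $f^*$ as part of the setup. Both are automatic when $\cB$ is complete
(Lemma~\ref{lem:exist}).

\section{Theoretical results: Linear Convergence of Mirror Descent}\label{sec:main}

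\subsection{Linear rate for unconstrained optimization}

Part (b) below is the theorem of \citet{kbp}, without their restrictions on the
space. They describe $\kappa$ only as a constant that depends on $\rho$. We may
take $\kappa=1/\rho$, and Appendix~\ref{app:kappa} checks that every value their
proof permits is covered.

\begin{theorem}[unconstrained optimization]\label{thm:main}
In the setting of Section~\ref{sec:setup}, the following hold for all $k\ge0$.
\begin{enumerate}
\item[(a)] If $0<\eta\le\nu/\gamma$ and $\theta:=\eta\mu/\rho$, then
\[
  \sE(f_{k+1})\le\frac{1-\theta}{1+\theta}\,\sE(f_k).
\]
\item[(b)] If $0<\kappa\le1/\rho$ and
$\eta=\min\bigl\{\frac\nu\gamma,\frac1{2\mu\nu\kappa^2}\bigr\}$, then
\[
  \sL(f_k)-\sL(f^*)\le\bigl(\sL(f_0)-\sL(f^*)\bigr)\,
  e^{-k\mu\nu^2\kappa^2/\gamma},
\]
and the iterates converge to $f^*$ in norm.
\end{enumerate}
\end{theorem}

\begin{proof}
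(a) Write $f=f_k$ and $h=f_{k+1}$, and set
\[
  \sP:=\Phi-g_{k+1},\qquad \sQ:=\sP-\eta\sL .
\]
By Eq.~\eqref{eq:hyp} and $\eta\gamma\le\nu$, the divergences of $\sP$ and $\sQ$
over any increment $u$ lie between $0$ and $\frac\rho2\norm{u}^2$. By
Eq.~\eqref{eq:md},
\[
  \partial_h\sP=0,\qquad \partial_f\sP=\eta\,\partial_f\sL,\qquad
  \partial_f\sQ=0,\qquad \partial_h\sQ=-\eta\,\partial_h\sL .
\]
Thus $h$ minimizes $\sP$ and $f$ minimizes $\sQ$. In each line below we use this
minimality, then the upper bound on the divergence together with
$\rho\theta=\eta\mu$, and then the strong convexity of $\sL$:
\begin{align}
  \sP(h)&\le\sP\bigl(f+\theta(f^*-f)\bigr)
   \le\sP(f)+\eta\theta\bigl[\inner{f^*-f,\partial_f\sL}
      +\tfrac\mu2\norm{f^*-f}^2\bigr]
   \le\sP(f)-\eta\theta\,\sE(f),\label{eq:P}\\
  \sQ(f)&\le\sQ\bigl(h-\theta(f^*-h)\bigr)
   \le\sQ(h)+\eta\theta\bigl[\inner{f^*-h,\partial_h\sL}
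      +\tfrac\mu2\norm{f^*-h}^2\bigr]
   \le\sQ(h)-\eta\theta\,\sE(h).\label{eq:Q}
\end{align}
Since $\sP-\sQ=\eta\sL$, adding the two lines gives
$\sE(h)-\sE(f)\le-\theta\bigl(\sE(f)+\sE(h)\bigr)$, which is (a).

(b) We have $0<\theta\le1$, and $\frac{1-\theta}{1+\theta}\le e^{-2\theta}$
because this rearranges to $\tanh\theta\le\theta$. Hence
$\sE(f_k)\le e^{-2\theta k}\sE(f_0)$ by (a). As $\mu\le\gamma$ and
$\nu\kappa\le1$,
\[
  2\theta\ \ge\ 2\eta\mu\kappa
  \ =\ \min\Bigl\{\frac{2\mu\nu\kappa}{\gamma},\ \frac1{\nu\kappa}\Bigr\}
  \ \ge\ \frac{\mu\nu^2\kappa^2}{\gamma}.
\]
Finally, $\partial_{f^*}\sL=0$, so Eq.~\eqref{eq:hyp} gives
$\frac\mu2\norm{f_k-f^*}^2\le\sE(f_k)\to0$.
\end{proof}

\begin{remark}[comparison with earlier proofs]\label{rem:compare}
Put $\lambda=\mu\nu^2\kappa^2/\gamma$. Starting from Eq.~\eqref{eq:hyp}, each
earlier route to part (b) needs steps that are absent above.
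\begin{itemize}
\item The route of \citet{rbu} and \citet{kbp} first requires that
$\partial\Phi$ be shown to be strongly monotone and Lipschitz, and that $\sL$ be
shown to satisfy the P\L{} inequality. It then gives the factor
$1-\mu\kappa^2\eta(2\nu-\gamma\eta)$. This equals $1-\lambda$ when
$\eta=\nu/\gamma$. For the other value of $\eta$ it equals $1/(4\lambda)$, and a
separate check that $e^\lambda\le4\lambda$ on $[\frac12,1]$ is needed.
\item Relative smoothness gives the factor $1-\theta$, as does Eq.~\eqref{eq:P}
combined with $\sQ(f)\le\sQ(h)$. This is too weak for (b). When
$\mu=\gamma=\nu=\rho=\kappa=1$, it equals $1/2$, while (b) asserts $1/e$.
\item The difference-of-convex route bounds a divergence of each convex part from
below by a squared gradient norm, and then applies the P\L{} inequality. Both
estimates must first be derived from Eq.~\eqref{eq:hyp}.
Eqs.~\eqref{eq:P} and~\eqref{eq:Q} go from the definitions to the excess loss
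without either.
\end{itemize}
\end{remark}

\subsection{Extensions of the argument}

\paragraph{The optimal factor}
The proof used the same upper bound for $\sP$ and $\sQ$, although subtracting
$\eta\sL$ makes $\sQ$ flatter. Keeping this gain gives the exact rate.

\begin{corollary}\label{cor:sharp}
Under the hypotheses of Theorem~\ref{thm:main}(a),
$\sE(f_{k+1})\le(1-\theta)^2\,\sE(f_k)$.
\end{corollary}

\begin{proof}
For $\theta=1$ this is part (a). Otherwise let $\tau=\theta/(1-\theta)$. By
Eq.~\eqref{eq:hyp}, $\fD_\sQ(h+u,h)\le\frac{\rho-\eta\mu}2\norm{u}^2$, and
$(\rho-\eta\mu)\tau=\eta\mu$. So Eq.~\eqref{eq:Q} holds with $\tau$ in place of
$\theta$. Adding Eq.~\eqref{eq:P} gives $(1+\tau)\sE(h)\le(1-\theta)\sE(f)$, and
$1+\tau=1/(1-\theta)$.
\end{proof}

\paragraph{Losses satisfying the P\L{} condition}
\citet{kbp} also state their theorem under the P\L{} inequality. That hypothesis
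involves the dual norm $\norm{\cdot}_*$, and our proof then becomes the
difference-of-convex argument, written in a Banach space. The loss is still
convex here, because their Definition~\ref{def:sm} requires a subgradient at every
point.

\begin{theorem}[unconstrained optimization, P\L{} loss]\label{thm:pl}
Let $\cB$ be complete. Theorem~\ref{thm:main} remains true if the strong convexity
of $\sL$ is replaced by the assumptions that $f^*$ is the unique minimizer and that
$\frac12\norm{\partial_f\sL}_*^2\ge\mu\,\sE(f)$ for all $f\in\cB$.
\end{theorem}

\begin{proof}
Since $\fD_\sL\ge0$, the properties of $\sP$ and $\sQ$ stated before
Eq.~\eqref{eq:P} still hold. Minimizing over the direction and then the length of
the increment gives
\[
  \sP(h)-\sP(f)\le\inf_{u\in\cB}\Bigl\{\eta\inner{u,\partial_f\sL}
  +\frac\rho2\norm{u}^2\Bigr\}
  =-\frac{\eta^2}{2\rho}\norm{\partial_f\sL}_*^2\le-\eta\theta\,\sE(f).
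\]
Likewise $\sQ(f)-\sQ(h)\le-\eta\theta\,\sE(h)$, and (a) follows. The same
minimization applied to $\sL$ gives $-\sE(f)\le-(\mu/\gamma)\sE(f)$ for every $f$.
Thus $\mu\le\gamma$, and the bound in (b) follows as before. Lastly,
\[
  \frac\nu2\norm{f-h}^2\le\sP(f)-\sP(h)
  =\sQ(f)-\sQ(h)+\eta\bigl(\sE(f)-\sE(h)\bigr)\le\eta\,\sE(f).
\]
The steps therefore shrink geometrically, so $(f_k)$ converges. Its limit
minimizes the continuous functional $\sL$, and hence equals $f^*$.
\end{proof}

\section{Example attaining the rate}\label{sec:example}

Fix any $0<\mu\le\gamma$, $0<\nu\le\rho$ and $0<\eta\le\nu/\gamma$. Let
$\cB=\reals$, the RKBS of functions on one point, and take
$\sL(f)=\frac\mu2f^2$ and $\Phi(f)=\frac\rho2f^2$. Then Eq.~\eqref{eq:hyp} holds,
and Eq.~\eqref{eq:md} reads $f_{k+1}=(1-\theta)f_k$. Consequently
\[
  \sE(f_k)=(1-\theta)^{2k}\,\sE(f_0)\qquad\text{for all }k\ge0 .
\]
So the factor in Corollary~\ref{cor:sharp} cannot be lowered for any admissible
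choice of the parameters.

\appendix
\section{Technical Proofs}

\subsection{The iteration is well defined}

\begin{lemma}\label{lem:exist}
Let $\cB$ be complete, and let $\Phi$ be $\nu$-strongly convex and $\rho$-smooth.
Then $f\mapsto\partial_f\Phi$ is a bijection from $\cB$ onto $\cB^*$.
\end{lemma}

\begin{proof}
Fix $g\in\cB^*$ and put $\sF=\Phi-g$. Then $\partial_f\Phi=g$ if and only if $f$
minimizes $\sF$. The functional $\sF$ is continuous, and strong convexity at $0$
shows that $m=\inf\sF$ is finite. Applying strong convexity at $(f+h)/2$ with the
increments $\pm(f-h)/2$ and adding gives
\[
  \frac\nu4\norm{f-h}^2\le\sF(f)+\sF(h)-2m\qquad\text{for all }f,h\in\cB .
\]
Hence minimizing sequences are Cauchy, and $\sF$ has exactly one minimizer.
\end{proof}

Applied to $\sL$ with $g=0$, the lemma also gives the existence and uniqueness of
$f^*$.

\subsection{The constant $\kappa$}\label{app:kappa}

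In the proof of \citet{kbp}, $\kappa>0$ is a constant for which
\[
  \inner{f-h,\partial_f\Phi-\partial_h\Phi}
  \ge\kappa\,\norm{\partial_f\Phi-\partial_h\Phi}_*^2
  \qquad\text{for all }f,h\in\cB .
\]
Any such constant satisfies
$\norm{\partial_f\Phi-\partial_h\Phi}_*\le\norm{f-h}/\kappa$, and therefore
\[
  \fD_\Phi(f+u,f)=\int_0^1\inner{u,\partial_{f+tu}\Phi-\partial_f\Phi}\,dt
  \le\frac1{2\kappa}\norm{u}^2 .
\]
Thus Eq.~\eqref{eq:hyp} holds with $\rho=1/\kappa$, and
Theorem~\ref{thm:main}(b) applies with this $\kappa$.

\end{document}
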